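\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Linear-Quadratic Mean-Field Games over Multigraphs\\ with Independently Sampled Neighbors:\\ Uniqueness, and Fading Memory in the Scalar Case}
\author{Claude}
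\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial mean-field game over multigraphs of Zaman, Bhatt and Ba\c{s}ar, each agent tracks a global mean field and the average state of a finite neighborhood. We ask whether equilibrium policies remain Markov when every agent draws its own neighbors independently. An agent who sees only $r$ steps into the network must then forecast neighbors who are forecasting agents it cannot see. Under the usual concavity condition for the open-loop adversary, we show that the infinite-population game has exactly one equilibrium among nonlinear, history-dependent policies with bounded second moments, for all dimensions, horizons and coupling strengths. This equilibrium uses memory. For scalar time-invariant data, under a mild nondegeneracy condition, we prove that the memory fades: up to an error exponentially small in the distance from the ends of the horizon, agents use a constant feedback on their current observations, and the forecast of the local mean fields is a first-order autoregression. The reason is a time-reversal property akin to Burke's theorem for queues. We also give two-dimensional games in which the memory does not fade.
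\end{abstract}

\section{Introduction}

A mean-field game (MFG) replaces a large population by an aggregate that no single agent can move \cite{HMC,LL}. Without common noise the aggregate is deterministic, so agents have nothing to learn about it. This changes when an agent also cares about a few particular people, whose average stays random however large the population is.

Zaman, Bhatt and Ba\c{s}ar \cite{ZBB} model both effects with a multigraph. In their linear-quadratic (LQ) game an agent pays for its distance from a global mean field (MF) and from a local MF, the average over its neighborhood, while an adversary sends one input to everybody. They adopt a \emph{homogeneous mixing} hypothesis, under which neighbors are independent draws from the population and the local MF is exogenous. They obtain a Gauss--Markov local MF and Markov policies. In that computation all members of a neighborhood track the same local MF, as they do when neighborhoods are disjoint groups, and so the local consensus term cancels on averaging.

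If every agent draws its own neighbors, there is no such cancellation. Each neighbor tracks a different local MF, which the agent does not see. Forecasting one's neighbors then involves their forecasts of their neighbors, and so on without end. The signals behind these forecasts are themselves produced by the equilibrium. We ask whether this game is well posed, and whether anything remains of the Markov property.

\subsection{Motivating example}
Suppose each user of a social platform follows $m$ randomly chosen accounts and sees their average opinion, while a media outlet addresses all users. A drift in a user's feed suggests that the followed accounts are being pulled by the accounts which they follow, and hence that the drift may continue. It would seem that a rational user should keep a record of the feed. We show that for a single opinion variable such a record helps at first, but that in equilibrium it becomes useless.

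\subsection{Main results \& organization}
We work in the infinite-population game. Each agent observes the average state at each distance $0,1,\dots,r$ from itself; $r=1$ is the mean-field information structure of \cite{ZBB}. The adversary's problem is assumed strictly concave, as it is there.
\begin{enumerate}
\item There is exactly one equilibrium with bounded second moments. Each agent plays the conditional expectation of the full-information feedback law. No weak-coupling or short-horizon condition is needed (Theorem~\ref{thm:eq}).
\item For scalar time-invariant data satisfying Assumption~\ref{as:scalar}, and for all $m$ and $r$, the equilibrium control is exponentially close to a memoryless rule away from the ends of the horizon. Its gains are the unique stable solution of $r+1$ equations (Theorem~\ref{thm:fade}). This is our main result.
\item In the same setting the forecast of the observed local MFs becomes a first-order autoregression. For $r=1$, a positive drift coefficient and a positive local weight, one quartic equation gives the autoregressive coefficient and the gain on the local MF (Theorem~\ref{thm:local}).
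\item The restriction to scalars cannot simply be removed. For $r=1$ and every $m$, there are time-invariant two-dimensional games in which the total use of memory grows at least linearly with the horizon (Theorem~\ref{thm:two}).
\end{enumerate}

\subsection{Related literature}
The closest work is that of Feng, Fouque and Ichiba \cite{FFI1,FFI2}, who solve continuous-time LQ games on directed chains and trees when every player has full information. Our Riccati recursion with a complex parameter is a discrete-time matrix version of their generating function. Their equilibrium uses the states of agents at all distances. Lacker and Soret \cite{LS} solve a full-information game on transitive graphs, and \cite{CR,NT} obtain locality in sparse games as an approximation, through decay and truncation estimates. Here local observation is a rule of the game, and the equilibrium is exact.

The regress of forecasts goes back to Townsend \cite{Tow}; see \cite{Bab} for a recent treatment of finite-player games with endogenous signals. Huo and Takayama \cite{HT} obtain finite-state equilibria when signals are finite ARMA processes, and show that this can fail with endogenous information. Chahrour and Jurado \cite{CJ} treat cases in which prices are fully revealing, and prove that Townsend's original model, where they are not, has an infinite-dimensional state. In our game the signals are endogenous and do not reveal the hidden states, and yet in the scalar case the regress collapses in the long run.

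For prescribed dynamics on chains and trees, the state of a neighborhood is in general not Markov \cite{DFI,LRW}. Hu and Ramanan prove an entropy theorem for a Markovian version of such dynamics on undirected trees \cite{HR1}, and compare the long-time behavior of the two versions in the Gaussian case \cite{HR2}. Our dynamics are irreversible and depend on the agents' own filters, and our entropy is conditioned on whole histories. The use of time reversal is borrowed from Burke's theorem and quasi-reversibility \cite{Bur,Kel}. Entropy arguments for fixed points of queues appear in \cite{PG}, and Gaussian cellular automata with spatially Markov invariant laws in \cite{Cas}.

Section~\ref{sec:form} sets up the game, Section~\ref{sec:char} states the results, and Section~\ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Adversarial LQ game with sampled neighbors}
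Each of $N$ agents draws a set $\Ns(i)$ of $m\ge1$ other agents, uniformly and independently, and keeps it throughout the game. The dynamics and costs are those of \cite{ZBB}:
\begin{equation}\label{eq:dyn}
Z^i_{t+1}=AZ^i_t+BU^i_t+CV_t+W^i_t,\qquad 0\le t<T,
\end{equation}
\begin{equation}\label{eq:cost}
J^i=\EE\sum_{t=0}^{T}\Big[\nm{Z^i_t}^2_{Q_t}+\nm{Z^i_t-\bar Z_t}^2_{\bar Q_t}+\nm{Z^i_t-Y^i_t}^2_{\tilde Q_t}\Big]+\EE\sum_{t=0}^{T-1}\Big[\nm{U^i_t}^2_{R_t}-\nm{V_t}^2_{S_t}\Big].
\end{equation}
Here $U^i_t$ is the agent's control, $V_t$ is the adversary's, $\bar Z_t$ is the population average, and $Y^i_t=m^{-1}\sum_{j\in\Ns(i)}Z^j_t$. The weights are symmetric, with $Q_t,\bar Q_t,\tilde Q_t\ge0$ and $R_t,S_t>0$. We call $Z^i_0,W^i_0,\dots,W^i_{T-1}$ the \emph{noises} of agent $i$. All noises are independent and Gaussian. The initial states have mean $\mu_0$ and covariance $\Sigma_0>0$, and the $W^i_t$ have mean zero and covariance $\Sigma_w>0$. Agent $i$ minimizes $J^i$, and the adversary maximizes the average of these costs.

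\subsection{Adversarial MFG with sampled neighbors}
Follow the neighbor relation from a given agent for a fixed number of steps. The probability of meeting some agent twice is $O(1/N)$. We therefore pose the infinite-population game on the rooted tree $\TT$ in which every vertex $i$ has a set $\Ns(i)$ of $m$ children. Its root $o$ is the generic agent. Equations \eqref{eq:dyn} and \eqref{eq:cost} are kept, and $\bar Z$ and $V$ are now deterministic sequences, as in \cite{ZBB}.

Let $\TT_i$ be the subtree rooted at $i$, and let $Y^{i,k}_t$ be the average state of the $m^k$ agents at depth $k$ in $\TT_i$. Thus $Y^{i,0}_t=Z^i_t$ and $Y^{i,1}_t=Y^i_t$. Fix an observation radius $r\ge1$ and put
\[
\Fs^i_t=\sigma\big(Y^{i,k}_s:\ 0\le k\le r,\ s\le t\big).
\]
A policy of agent $i$ gives $U^i_t$ as a measurable function of these observations. Different agents may use different policies. A profile of policies is \emph{admissible} if $\sup_{i,t}\EE\nm{U^i_t}^2<\infty$.

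\begin{definition}\label{def:mfe}
An admissible profile and sequences $V,\bar Z$ form a mean-field equilibrium (MFE) if the following hold.
\begin{enumerate}
\item No agent can lower its cost by changing to another policy with square-integrable controls.
\item $\EE Z^i_t=\bar Z_t$ for all $i$ and $t$.
\item $V$ maximizes $J^o$ among deterministic sequences, when the agents' control processes are held fixed and $\bar Z$ is recomputed as the mean state.
\end{enumerate}
\end{definition}

\begin{remark}
Agent $i$ has no influence on the other agents of $\TT_i$. In an MFE, $Y^i$ is therefore exogenous to $i$ and has mean $\bar Z$. The homogeneous mixing assumption of \cite{ZBB} thus holds exactly.
\end{remark}

The third requirement is the open-loop treatment of the adversary used in \cite{ZBB}. For deterministic sequences $\bar U,V$ define
\[
L(\bar U,V)=\sum_{t=0}^T\nm{\bar Z_t}^2_{Q_t}+\sum_{t=0}^{T-1}\big(\nm{\bar U_t}^2_{R_t}-\nm{V_t}^2_{S_t}\big),\qquad \bar Z_{t+1}=A\bar Z_t+B\bar U_t+CV_t,\quad \bar Z_0=\mu_0 .
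\]

\begin{assumption}\label{as:conc}
$L$ is strictly concave in $V$.
\end{assumption}

This is the content of the Riccati condition in \cite[Theorem~2]{ZBB}; see \cite{BO}. Since $L$ is quadratic and strictly convex in $\bar U$, it then has exactly one critical point, which is a saddle point.

\section{MFE Characterization}\label{sec:char}

We first solve the game for general data. We then study its equilibrium over long horizons.

\subsection{Equilibrium control policies}
For complex $|\zeta|\le1$ let $\Qs_t(\zeta)=Q_t+\bar Q_t+(1-\zeta)\tilde Q_t$. Starting from $P_T=\Qs_T$, define functions of $\zeta$ by
\begin{equation}\label{eq:ric}
K_t=-(R_t+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A,\qquad P_t=\Qs_t+A^\top P_{t+1}(A+BK_t).
\end{equation}

\begin{theorem}\label{thm:eq}
The functions in \eqref{eq:ric} are rational and have no poles in $|\zeta|\le1$. Write $K_t(\zeta)=\sum_{k\ge0}K_{t,k}\zeta^k$. Under Assumption~\ref{as:conc}, an MFE exists for all $m$ and $r$, and its state and control processes are almost surely unique. The pair $(\bar U,V)$ of mean control and adversarial input is the saddle point of $L$, and
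\begin{equation}\label{eq:ce}
U^i_t=\bar U_t+\sum_{k\ge0}K_{t,k}\,\EE\big[Y^{i,k}_t-\bar Z_t\mid\Fs^i_t\big].
\end{equation}
All agents use the same affine function of their observed histories.
\end{theorem}

The right side of \eqref{eq:ce} depends only on controls chosen before time $t$. Hence the equilibrium is computed by one backward and one forward pass, with no fixed-point iteration. The adversary moves the global MF and has no effect on the fluctuations around it.

The terms with $k>r$ are estimates of unseen agents, and this is where history enters. We measure the total use of memory by
\[
\Ms_T=\sum_{t=0}^{T-1}\EE\big\lVert U^i_t-\EE[U^i_t\mid Y^{i,0}_t,\dots,Y^{i,r}_t]\big\rVert^2 .
\]
It vanishes exactly when the equilibrium policy is Markov. Already in simple scalar games it does not vanish; see Theorem~\ref{thm:two}(a).

\subsection{Equilibrium MF analysis and long-run policies}

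\begin{assumption}\label{as:scalar}
The agents' states and controls are scalar, and $AB\ne0$. The weights $Q,\bar Q,\tilde Q,R$ do not depend on time, and $Q+\bar Q>0$.
\end{assumption}

Put $\beta=B^2/R$ and, for complex $|w|\le1$,
\[
q(w)=Q+\bar Q+\Big(1-\frac{w}{\sqrt m}\Big)\tilde Q,\qquad s(w)=\frac{1+A^2+\beta q(w)}{A}.
\]
Since $\operatorname{Re}q>0$, we have $|s|>2$. The equation
\begin{equation}\label{eq:Theta}
\Theta+\Theta^{-1}=s(w)
\end{equation}
therefore has exactly one root $\Theta(w)$ of modulus less than one. This root is holomorphic near the closed unit disc, with real Taylor coefficients $\vartheta_k$, and $\theta:=\nm{\Theta}_\infty<1$. Here $\nm{\cdot}_\infty$ is the maximum modulus on the unit circle, and $\int$ will denote the average over that circle.

\begin{theorem}\label{thm:fade}
Let Assumptions~\ref{as:conc} and~\ref{as:scalar} hold, and let $m,r\ge1$. There is exactly one real polynomial $a(w)=\sum_{k=0}^ra_kw^k$ such that $\nm{a}_\infty<1$ and
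\begin{equation}\label{eq:normal}
\int\frac{\Theta(w)-a(w)}{1-|a(w)|^2}\,w^{-k}=0,\qquad k=0,\dots,r.
\end{equation}
Define the memoryless rule
\[
\hat U^i_t=\bar U_t+\frac{a_0-A}{B}\,(Z^i_t-\bar Z_t)+\sum_{k=1}^r\frac{m^{k/2}a_k}{B}\,(Y^{i,k}_t-\bar Z_t).
\]
There are $c_0<\infty$ and $\gamma\in(0,1)$, independent of $T$ and of the adversary's data, such that along the MFE
\begin{equation}\label{eq:fade}
\EE|U^i_t-\hat U^i_t|^2\le c_0\big(\gamma^t+\gamma^{T-t}\big),\qquad 0\le t<T.
\end{equation}
In particular, $\Ms_T$ is bounded in $T$.
\end{theorem}

The following informal picture explains the result. Suppose everybody uses the memoryless rule and the system is in steady state. The normalized averages at depths $0,1,2,\dots$ then have spectral density proportional to $1/(1-|a|^2)$, so they form an autoregression of order $r$ in the depth. Reversing time gives the same dynamics with the direction of influence reversed. An agent's past observations are therefore generated, backwards in time, from present averages no deeper than $r$, together with fresh noise. They add nothing to its knowledge of the present state of deeper agents. Filtering reduces to a static regression, and \eqref{eq:normal} are its normal equations.

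The game does not start in this steady state, and its agents do not use this rule. The proof shows that the equilibrium is attracted to it. Use of memory increases a conditional relative entropy, and predictability of the time-reversed noise decreases it. Up to end effects, the ratio of the increase to the decrease is at most $\nm{(\Theta-a)/(1-\bar a\Theta)}_\infty^2$. This is less than one at any coupling strength, because $\Theta$ and $a$ both take values in the unit disc.

\begin{theorem}\label{thm:local}
In the setting of Theorem~\ref{thm:fade}, let $\mathbf y_t=(Y^{i,k}_t-\bar Z_t)_{k=1}^r$. There is an $r\times r$ matrix $\Phi$, independent of $t$ and $T$, such that, after enlarging $c_0$,
\begin{equation}\label{eq:ar}
\EE\big\lVert\EE[\mathbf y_{t+1}\mid\Fs^i_t]-\Phi\,\mathbf y_t\big\rVert^2\le c_0\big(\gamma^t+\gamma^{T-t}\big),\qquad 0\le t<T.
\end{equation}
Suppose further that $r=1$, $A>0$ and $\tilde Q>0$. Put $\lambda=\Theta(0)$ and $\kappa=\lambda\beta\tilde Q/A$. Then $\Phi$ is the unique root $\alpha\in(\lambda,1)$ of
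\begin{equation}\label{eq:quartic}
m\,(\alpha-\lambda)(1-\lambda\alpha)^3=\kappa^2\alpha^3,
\end{equation}
and the gains are given by $a_0=\lambda$ and $\sqrt m\,a_1=\kappa\alpha/(1-\lambda\alpha)$.
\end{theorem}

So the Markov form of the local MF found in \cite{ZBB} returns in the long run, for a different reason and with a different coefficient. The autoregressive coefficient in \cite[Theorem~4]{ZBB} involves neither $\tilde Q$ nor the size of the neighborhood, whereas \eqref{eq:quartic} involves both.

The last theorem shows that neither the initial transient nor the restriction on the dimension is an artifact of the proof.

\begin{theorem}\label{thm:two}
Let $r=1$ and $m\ge1$. Take scalar data satisfying Assumption~\ref{as:scalar} with $A>0$ and $\tilde Q>0$. In each of the following games, let the adversary's data satisfy Assumption~\ref{as:conc}.
\begin{enumerate}
\item[(a)] In the scalar game, $\Ms_T>0$ for all large $T$.
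\item[(b)] Add a second state coordinate that does not enter the costs. Take the system matrices and noise covariance to be
\[
\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}B\\0\end{pmatrix},\qquad \Sigma_w=\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix},\quad 0<|\varrho|<1 .
\]
Then there is $c>0$ such that $\Ms_T\ge cT$ for all large $T$.
\end{enumerate}
\end{theorem}

In part (b), the added coordinate is only a noisy report of the agent's latest shock. Seeing the average of these reports in one's feed is enough to keep old observations useful.

\section{Conclusion}\label{sec:conc}
With independently sampled neighbors and a strictly concave adversarial problem, the MFG over multigraphs has a unique equilibrium, despite the infinite regress of forecasts. In the scalar time-invariant case this equilibrium loses its memory exponentially fast, at every observation radius. In dimension two it need not.

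We have treated only the infinite-population game, and have not estimated the Nash error for $N$ players. It remains open which vector games have fading memory. Reciprocal neighborhoods are also open, since there an agent influences the signals it receives and the proof of Theorem~\ref{thm:eq} does not apply.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
\emph{Step 1: the recursion.} On $|\zeta|\le1$ the Hermitian part of $\Qs_t$ is positive semidefinite. Suppose $P_{t+1}$ is rational, has no poles there, and has the same property. Then $R_t+B^\top P_{t+1}B$ has positive definite Hermitian part, so it is invertible. With $F=A+BK_t$ we have $B^\top P_{t+1}F=-R_tK_t$, and hence
\[
P_t=\Qs_t+F^{\mathsf H}P_{t+1}F+K_t^{\mathsf H}R_tK_t ,
\]
where $\mathsf H$ denotes the conjugate transpose. So $P_t$ inherits these properties. In particular, $P_t$, $K_t$ and $(R_t+B^\top P_{t+1}B)^{-1}$ have real, absolutely summable Taylor coefficients.

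\emph{Step 2: best responses.} The states in $\TT_i$ are functions of the noises in $\TT_i$. By \eqref{eq:dyn} and induction on $t$, the $\sigma$-field $\Fs^i_t$ is generated by $Z^i_0$, $(W^i_s)_{s<t}$ and $(Y^{i,k}_s)_{1\le k\le r,\,s\le t}$. It therefore does not depend on the policy of $i$, and every adapted control process is produced by some policy. The cost is a strictly convex quadratic function of that process. Thus $U^i$ is a best response if and only if
\begin{equation}\label{eq:foc}
\EE\big[R_tU^i_t+B^\top\pi^i_{t+1}\mid\Fs^i_t\big]=0,\qquad 0\le t<T,
\end{equation}
where $\pi^i_{T+1}=0$ and
\[
\pi^i_t=A^\top\pi^i_{t+1}+Q_tZ^i_t+\bar Q_t(Z^i_t-\bar Z_t)+\tilde Q_t(Z^i_t-Y^i_t).
\]

\emph{Step 3: means.} Assume the second requirement of Definition~\ref{def:mfe}. Both consensus terms in $\pi^i_t$ then have mean zero. The expectation of \eqref{eq:foc} says that $\EE U^i_t=\bar U_t$ is independent of $i$ and that $\partial_{\bar U}L=0$. When controls are held fixed, a change of $V$ translates all states and all MFs by the same deterministic vector. Hence $J^o-L$ does not depend on $V$, and the third requirement says that $\partial_VL=0$. This identifies $(\bar U,V,\bar Z)$. It remains to solve the centered part of \eqref{eq:foc}. Write $z,u,p$ for the centered versions of $Z,U,\pi$.

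\emph{Step 4: forecast errors.} Consider families $\eta=(\eta^i)_{i\in\TT}$ of random vectors such that $\eta^i$ is a function of the noises in $\TT_i$, with finite norm $\sup_i\nm{\eta^i}_{L^2}$. The averaging operator $(\Gamma\eta)^i=m^{-1}\sum_{j\in\Ns(i)}\eta^j$ has norm at most one. So $f(\Gamma)=\sum_kf_k\Gamma^k$ is defined for each matrix power series $f$ with absolutely summable coefficients, and $f\mapsto f(\Gamma)$ respects products.

Call $\eta$ \emph{$t$-null} if $\EE[\eta^i\mid\Fs^i_t]=0$ for every $i$. We claim that $\Gamma$ preserves this property. Let $j\in\Ns(i)$, and let $\mathcal O_j$ be generated by the noises outside $\TT_j$. For $k\ge1$, $Y^{i,k}_s$ is the average of $Y^{l,k-1}_s$ over $l\in\Ns(i)$. By Step~2, it follows that $\Fs^i_t\subset\Fs^j_t\vee\mathcal O_j$. Since $\mathcal O_j$ is independent of $(\eta^j,\Fs^j_t)$, we get $\EE[\eta^j\mid\Fs^j_t\vee\mathcal O_j]=0$, which proves the claim. The $t$-null families form a closed subspace, so every $f(\Gamma)$ preserves them too.

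Write $\equiv_t$ for equality up to a $t$-null family. Then $W_t\equiv_t0$, and $\equiv_{t+1}$ implies $\equiv_t$.

\emph{Step 5: induction.} The centered part of \eqref{eq:foc}, for all agents, reads
\begin{equation}\label{eq:foc2}
R_tu_t+B^\top p_{t+1}\equiv_t0,
\end{equation}
and \eqref{eq:ce} reads $u_t\equiv_tK_t(\Gamma)z_t$. Suppose that $p_{t+1}\equiv_{t+1}P_{t+1}(\Gamma)z_{t+1}$, which is true for $t=T-1$. Since $z_{t+1}\equiv_tAz_t+Bu_t$,
\[
R_tu_t+B^\top p_{t+1}\equiv_t(R_t+B^\top P_{t+1}B)(\Gamma)\,\big(u_t-K_t(\Gamma)z_t\big).
\]
By Steps~1 and~4, \eqref{eq:foc2} and \eqref{eq:ce} are equivalent at time $t$. Either of them gives
\[
p_t=\Qs_t(\Gamma)z_t+A^\top p_{t+1}\equiv_tP_t(\Gamma)z_t .
\]
By backward induction, \eqref{eq:foc2} holds at all times if and only if \eqref{eq:ce} does.

Finally, the states up to time $t$ determine the right side of \eqref{eq:ce}, and hence the states at time $t+1$. This proves uniqueness. It also constructs a solution. Inductively, the states are jointly Gaussian with mean $\bar Z$, and their law is the same on every subtree. So \eqref{eq:ce} defines one affine policy for all agents. The resulting profile is admissible and satisfies Definition~\ref{def:mfe}.
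\end{proof}

\subsection*{Reduction to a chain}
For $k\ge0$ let $X^k_t=m^{k/2}(Y^{o,k}_t-\bar Z_t)$ and $W^k_t=m^{k/2}(\Gamma^kW_t)^o$. From now on superscripts denote depths. The variables $X^k_0$ and $W^k_t$ are independent and centered, with covariances $\Sigma_0$ and $\Sigma_w$. Average the common policy over depth $k$. This shows that $X^k_{t+1}-W^k_t$ is a linear function of $(X^{k+l}_s)_{0\le l\le r,\,s\le t}$ whose coefficients do not depend on $k$. We add independent noises for $k<0$ and use the same recursion there. The result is a Gaussian system that is stationary in $k\in\mathbb Z$.

For $f(w)=\sum_{l\in\mathbb Z}f_lw^l$ write $(fX)^k=\sum_lf_lX^{k+l}$. Put
\[
\Theta_t(w)=A+BK_t(w/\sqrt m)=\sum_{l\ge0}\vartheta_{t,l}w^l,\qquad \Gs^k_t=\sigma(X^l_s:\ l\le k,\ s\le t).
\]
The $\sigma$-field $\Gs^r_t$ is generated by $\Fs^o_t$ and by noises of negative index, and the latter are independent of $(X^l)_{l\ge0}$. For functions of $(X^l)_{l\ge0}$, conditioning on $\Fs^o_t$ and on $\Gs^r_t$ therefore agree. By \eqref{eq:ce} and stationarity,
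\begin{equation}\label{eq:chain}
X^k_{t+1}=\EE\big[(\Theta_tX_t)^k\mid\Gs^{k+r}_t\big]+W^k_t,\qquad k\in\mathbb Z .
\end{equation}
This system does not involve the adversary's data.

All scalar sequences below are centered and jointly stationary in $k$. We write $\nm{\eta}^2=\EE|\eta^k|^2$ and $\langle\eta,\eta'\rangle=\EE[\eta^k\eta'^k]$. For $f$ with real, absolutely summable coefficients, let $f^*(w)=f(1/w)$. This is the complex conjugate of $f$ on the circle, and it acts as the adjoint of $f$. The spectral theorem gives $\nm{f\eta}\le\nm{f}_\infty\nm{\eta}$. Let $\As$ be the algebra of functions holomorphic near the closed unit disc with real Taylor coefficients.

Under Assumption~\ref{as:scalar} we rescale the states so that $\Sigma_w=1$, and we put $\varepsilon_t=\theta^{2(T-t)}$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $t$ or $T$.

\begin{lemma}\label{lem:conv}
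Under Assumption~\ref{as:scalar}, $\nm{\Theta_t-\Theta}_\infty\lesssim\varepsilon_t$ and $\nm{X_t}\lesssim1$.
\end{lemma}

\begin{proof}
By \eqref{eq:ric}, $\Theta_t(w)=A/(1+\beta P_{t+1}(w/\sqrt m))$. Since $\operatorname{Re}P_{t+1}\ge0$, we have $|\Theta_t|\le|A|$. Setting $\Theta_T=A$, the recursion becomes $1/\Theta_{t-1}=s-\Theta_t$. With \eqref{eq:Theta} this gives
\[
\Theta_{t-1}-\Theta=\Theta\,\Theta_{t-1}(\Theta_t-\Theta),\qquad \Theta(1-\Theta\Theta_{t-1})=\Theta_{t-1}(1-\Theta\Theta_t).
\]
Also $(1-A\Theta)(A-\Theta)=\beta q\Theta\ne0$ on the closed disc. Backward induction now yields
\[
\Theta_t-\Theta=\Theta^{2(T-t)}(1-\Theta\Theta_t)\,\frac{A-\Theta}{1-A\Theta},
\]
which proves the first bound. By \eqref{eq:chain}, $\nm{X_{t+1}}^2\le\nm{\Theta_t}^2_\infty\nm{X_t}^2+1$. Moreover $\nm{\Theta_t}_\infty\le(1+\theta)/2$ except in a bounded number of final steps. This proves the second bound.
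\end{proof}

\begin{lemma}\label{lem:poly}
Under Assumption~\ref{as:scalar}, \eqref{eq:normal} has a real polynomial solution $a$ of degree at most $r$ with $\nm a_\infty<1$. For any such solution, write $1-aa^*=dd^*$, where $d=\sum_{l=0}^rd_lw^l$ is real and has no zeros in the closed disc (Fej\'er--Riesz factorization). Then
\[
\chi:=\frac{\Theta-a}{1-a^*\Theta}\in w^{r+1}\As,\qquad \psi:=\nm\chi_\infty<1,\qquad \frac{d^*}{1-a^*\Theta}\in\As .
\]
\end{lemma}

\begin{proof}
Identify $a$ with its coefficient vector in $\mathbb R^{r+1}$. Put $\rho_a=1/(1-|a|^2)$ and
\[
\Ks=\Big\{a:\ \nm a_\infty<1,\ \int\rho_a\le\frac2{1-\theta}\Big\}.
\]
This set is bounded and convex, and it contains $0$. It is closed by Fatou's lemma, because a nonnegative trigonometric polynomial with a zero has a nonintegrable reciprocal. The vector field $\Psi(a)_k=\int(a-\Theta)\rho_aw^{-k}$, $0\le k\le r$, is real and continuous on $\Ks$, and
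\[
\Psi(a)\cdot a=\int\big(|a|^2-\operatorname{Re}a^*\Theta\big)\rho_a\ge(1-\theta)\int\rho_a-1 .
\]
Apply Brouwer's theorem to the map sending $a$ to the point of $\Ks$ nearest to $a-\Psi(a)$. A fixed point satisfies $\Psi(a)\cdot(b-a)\ge0$ for all $b\in\Ks$. Taking $b=0$ gives $\int\rho_a\le1/(1-\theta)$. So $a$ is an interior point of $\Ks$, and $\Psi(a)=0$.

Now let $a$ be any solution and let $g=(\Theta-a)/(dd^*)$, which is holomorphic near the circle. Its Laurent coefficients $g_0,\dots,g_r$ vanish by \eqref{eq:normal}. Since $d^*g=(\Theta-a)/d\in\As$, we have $\sum_{l=0}^rd_lg_{k+l}=0$ for all $k<0$. As $d_0\neq0$, descending induction gives $g_k=0$ for all $k\le r$. Thus $g\in w^{r+1}\As$, and
\[
h:=1-a^*g=\frac{1-a^*\Theta}{dd^*}\in\As .
\]
The real part of $h$ is positive on the circle, hence on the disc, so $1/h\in\As$. The two membership claims follow from $\chi=g/h$ and $d^*/(1-a^*\Theta)=1/(dh)$. Finally, on the circle,
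\[
|1-a^*\Theta|^2-|\Theta-a|^2=(1-|a|^2)(1-|\Theta|^2)>0,
\]
so $\psi<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fade}]
Fix any $a$, with its $d$, as in Lemma~\ref{lem:poly}. Define
\[
D_t=X_{t+1}-aX_t-W_t,\qquad \xi_t=d^*X_t,\qquad \hat W_t=X_t-a^*X_{t+1}.
\]
Then $D^0_t=B(U^o_t-\hat U^o_t)$, so we must bound $\nm{D_t}$. The sequence $\hat W_t$ plays the role of the time-reversed noise. For a stationary sequence $\eta$ let $(\Pi_t\eta)^k=\EE[\eta^k\mid\Gs^{k-1}_t]$, and put
\[
v_t=\nm{\Pi_t\hat W_t},\qquad \omega_t=\Var(\hat W^1_t\mid\Gs^0_t)=\nm{\hat W_t}^2-v_t^2,\qquad e_t=\Var(\xi^1_t\mid\Gs^0_t)=d_0^2\Var(X^1_t\mid\Gs^0_t).
\]
Conditional variances are deterministic because the system is Gaussian. By Lemma~\ref{lem:conv}, all these quantities are bounded above. Also $e_t\ge d_0^2\min(1,\Sigma_0)$, since for $t\ge1$ the noise $W^1_{t-1}$ is independent of $\Gs^0_t$ and of all states before time $t$, jointly. With $\varphi(x)=x-1-\log x\ge0$, set
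\[
H_t=\nm{\xi_t}^2-1-\log e_t=\nm{\Pi_t\xi_t}^2+\varphi(e_t)\ge0 .
\]
This is twice the expected relative entropy of the law of $\xi^1_t$ given $\Gs^0_t$ with respect to the standard normal law.

\emph{Step 1: memory is controlled by the reversed noise.} For $f\in\As$ the tower property gives $\Pi_t(f\eta)=\Pi_t(f\,\Pi_t\eta)$, because $f$ contains only nonnegative powers of $w$. Hence
\begin{equation}\label{eq:hankel}
\nm{\Pi_t(f\eta)}\le\nm f_\infty\nm{\Pi_t\eta}.
\end{equation}
For $0\le l\le r$ we have $\Gs^{k-1}_t\subset\Gs^{k-l+r}_t$. So \eqref{eq:chain} gives $\EE[X^{k-l}_{t+1}\mid\Gs^{k-1}_t]=\EE[(\Theta_tX_t)^{k-l}\mid\Gs^{k-1}_t]$, and therefore $\Pi_t\hat W_t=\Pi_t((1-a^*\Theta_t)X_t)$. By Lemma~\ref{lem:conv},
\[
\nm{\Pi_t((1-a^*\Theta)X_t)}\le v_t+O(\varepsilon_t).
\]
Again by \eqref{eq:chain}, $D^k_t=\EE[((\Theta_t-a)X_t)^k\mid\Gs^{k+r}_t]$. Thus $D_t$ is a shift of $\Pi_t(w^{-r-1}(\Theta_t-a)X_t)$, and replacing $\Theta_t$ by $\Theta$ here costs $O(\varepsilon_t)$. Apply \eqref{eq:hankel} to $\eta=(1-a^*\Theta)X_t$, first with $f=w^{-r-1}\chi$ and then with $f=d^*/(1-a^*\Theta)$. We obtain
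\begin{equation}\label{eq:gain}
\nm{D_t}\le\psi v_t+O(\varepsilon_t),\qquad \nm{\Pi_t\xi_t}\lesssim v_t+\varepsilon_t .
\end{equation}

\emph{Step 2: an energy identity.} We have $\nm{\xi_t}^2=\nm{X_t}^2-\nm{aX_t}^2$, and
\begin{align*}
\nm{\hat W_t}^2&=\nm{X_t}^2-2\langle aX_t,X_{t+1}\rangle+\nm{aX_{t+1}}^2,\\
\nm{W_t+D_t}^2&=\nm{X_{t+1}}^2-2\langle aX_t,X_{t+1}\rangle+\nm{aX_t}^2 .
\end{align*}
Since $W_t$ is independent of $D_t$, subtraction gives
\begin{equation}\label{eq:energy}
\nm{\xi_{t+1}}^2-\nm{\xi_t}^2=1+\nm{D_t}^2-\nm{\hat W_t}^2 .
\end{equation}

\emph{Step 3: an entropy inequality.} Fix $t$ and let $x^k=(X^k_0,\dots,X^k_t)$. The vector $x^1$ is the sum of a linear function of $(x^l)_{l\ge2}$ and a unit triangular transform of $(X^1_0,W^1_0,\dots,W^1_{t-1})$. The latter noises are independent of $(x^l)_{l\ge2}$. Hence $\det\Cov(x^1\mid x^l,\ l\ge2)=\Sigma_0$, and all finite blocks of the sequence $(x^k)$ have nonsingular covariance. By stationarity,
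\[
\det\Cov(x^n\mid x^1,\dots,x^{n-1})=\frac{\det\Cov(x^1,\dots,x^n)}{\det\Cov(x^1,\dots,x^{n-1})}=\det\Cov(x^1\mid x^2,\dots,x^n).
\]
Shift the indices on the left by $1-n$ and let $n\to\infty$. This gives
\begin{equation}\label{eq:det}
\det\Cov(X^1_0,\dots,X^1_t\mid\Gs^0_t)=\Sigma_0\qquad\text{for every }t .
\end{equation}
Let $X^1_{<t}=(X^1_s)_{s<t}$, with empty determinants equal to one. Factor \eqref{eq:det} at times $t$ and $t+1$, taking the latest coordinate first:
\begin{align*}
\Sigma_0&=\Var(X^1_t\mid\Gs^0_t)\,\det\Cov(X^1_{<t}\mid X^1_t,\Gs^0_t),\\
\Sigma_0&=\Var(X^1_{t+1}\mid\Gs^0_{t+1})\,\Var(X^1_t\mid X^1_{t+1},\Gs^0_{t+1})\,\det\Cov(X^1_{<t}\mid X^1_t,X^1_{t+1},\Gs^0_{t+1}).
\end{align*}
Conditioning reduces covariance, so the second determinant is at most the first. In the middle factor we may replace $X^1_t$ by $\hat W^1_t$, because their difference $\sum_la_lX^{1-l}_{t+1}$ is known under the conditioning. That factor is therefore at most $\omega_t$. We conclude that $e_t\le e_{t+1}\omega_t$. Together with \eqref{eq:energy}, this yields
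\[
H_{t+1}-H_t\le1+\nm{D_t}^2-\nm{\hat W_t}^2+\log\omega_t=\nm{D_t}^2-v_t^2-\varphi(\omega_t).
\]
By \eqref{eq:gain} and Young's inequality, $\nm{D_t}^2\le\frac{1+\psi^2}2v_t^2+O(\varepsilon_t^2)$. Hence
\begin{equation}\label{eq:diss}
H_{t+1}\le H_t-\frac{1-\psi^2}{2}\big(v_t^2+\varphi(\omega_t)\big)+O(\varepsilon_t^2).
\end{equation}

\emph{Step 4: the decrease controls $H_t$.} Let $I_t=\xi_t-\Pi_t\xi_t$. The variable $I^k_t$ is $\Gs^k_t$-measurable and has mean zero given $\Gs^{k-1}_t$. So $I_t$ is an uncorrelated sequence of variance $e_t$, and it is independent of $W_t$. Since $1-a^*a=dd^*$,
\[
\hat W_t=(dI_t-a^*W_t)+(d\,\Pi_t\xi_t-a^*D_t).
\]
The first bracket has squared norm $e_t\int|d|^2+\int|a|^2=1+(e_t-1)\int|d|^2$. The second has norm $O(v_t+\varepsilon_t)$, by \eqref{eq:gain}. As all these norms are bounded and $\nm{\hat W_t}^2=\omega_t+v_t^2$, it follows that
\[
|e_t-1|\lesssim|\omega_t-1|+v_t+\varepsilon_t .
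\]
Now $\varphi(1)=\varphi'(1)=0$ and $\varphi''(x)=x^{-2}$. Since $e_t$ is bounded below and $\omega_t$ is bounded above, we have $\varphi(e_t)\lesssim(e_t-1)^2$ and $(\omega_t-1)^2\lesssim\varphi(\omega_t)$. Using \eqref{eq:gain} once more,
\begin{equation}\label{eq:lsi}
H_t\lesssim v_t^2+\varphi(\omega_t)+\varepsilon_t^2 .
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:diss} and \eqref{eq:lsi}, there is $c\in(0,1)$, independent of $t$ and $T$, such that $H_{t+1}\le(1-c)H_t+O(\varepsilon_t^2)$. Since $H_0\lesssim1$ and $\varepsilon_t$ increases with $t$, we get $H_t\lesssim(1-c)^t+\varepsilon_t^2$. As $H_{t+1}\ge0$, \eqref{eq:diss} also gives $v_t^2\lesssim H_t+\varepsilon_t^2$. With $\gamma=\max(1-c,\theta^4)$, \eqref{eq:gain} now yields
\begin{equation}\label{eq:final}
\nm{D_t}^2+\nm{\Pi_t\xi_t}^2\lesssim\gamma^t+\gamma^{T-t}.
\end{equation}
This proves \eqref{eq:fade}. The bound on $\Ms_T$ follows because $\hat U^i_t$ is a function of the current observations.

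It remains to prove that $a$ is unique. If $\tilde a$ is another solution, then \eqref{eq:final} holds for both. So $\nm{(a-\tilde a)X_t}\to0$ when $t=\lfloor T/2\rfloor$ and $T\to\infty$. But $W_{t-1}$ is independent of $X_t-W_{t-1}$, so
\[
\nm{(a-\tilde a)X_t}^2\ge\nm{(a-\tilde a)W_{t-1}}^2=\sum_k(a_k-\tilde a_k)^2 .
\]
Hence $a=\tilde a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $1\le k\le r$,
\[
\EE[X^k_{t+1}\mid\Fs^o_t]=\EE\Big[\sum_{l=0}^ra_lX^{k+l}_t+D^k_t\ \Big|\ \Gs^r_t\Big].
\]
For $n>r$, solve $\xi^n_t=\sum_{l=0}^rd_lX^{n-l}_t$ recursively for $X^n_t$. This expresses $X^n_t$ as a fixed linear combination of $X^1_t,\dots,X^r_t$ and $\xi^{r+1}_t,\dots,\xi^n_t$. The conditional expectation of each of these $\xi$'s given $\Gs^r_t$ has $L^2$ norm at most $\nm{\Pi_t\xi_t}$. Now \eqref{eq:ar} follows from \eqref{eq:final}, after undoing the scaling by $m^{k/2}$.

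Let $r=1$, $A>0$ and $\tilde Q>0$. Put $\nu=-d_1/d_0\in(-1,1)$. Then $X^2_t=\nu X^1_t+\xi^2_t/d_0$, so $\Phi=\alpha:=a(\nu)$. Subtracting \eqref{eq:Theta} from its value at $w=0$ gives
\begin{equation}\label{eq:kappa}
(\Theta-\lambda)(1-\lambda\Theta)=\kappa\,\Theta\,w/\sqrt m .
\end{equation}
In the proof of Lemma~\ref{lem:poly} we found $\Theta-a=dd^*g$ with $g\in w^2\As$. Hence $a_0=\lambda>0$. If $a_1$ were zero, \eqref{eq:normal} would give $\Theta'(0)=0$, contrary to \eqref{eq:kappa}. So $d_0d_1=-a_0a_1\ne0$, and $\nu\neq0$. Since $d^*(\nu)=0$,
\[
\Theta(\nu)=\alpha=\lambda+a_1\nu,\qquad \alpha\,(\lambda+a_1/\nu)=a(\nu)a^*(\nu)=1 .
\]
The first relation and \eqref{eq:kappa} give $\sqrt m\,a_1=\kappa\alpha/(1-\lambda\alpha)$. The two relations together give $\alpha a_1^2=(\alpha-\lambda)(1-\lambda\alpha)$. This proves \eqref{eq:quartic}. On $[-1,1]$ we have $s>2$ and hence $0<\Theta<1$. So $0<\alpha<1$, and \eqref{eq:quartic} forces $\alpha>\lambda$.

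Finally, let $F(x)=(x-\lambda)(1-\lambda x)^3/x^3$ on $[\lambda,1]$. Its derivative has the sign of $3\lambda-2x-\lambda x^2$, so $F$ first increases and then decreases. Also $F(\lambda)=0$. The inequality $s(1)>2$ reads $\kappa/\sqrt m<(1-\lambda)^2$, so $F(1)=(1-\lambda)^4>\kappa^2/m$. Hence $F$ takes the value $\kappa^2/m$ exactly once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Equation \eqref{eq:Theta} gives the Catalan expansion $\Theta=\sum_{n\ge0}\frac1{n+1}\binom{2n}{n}s^{-2n-1}$, uniformly on the closed disc. For $A>0$ and $\tilde Q>0$, all Taylor coefficients of $1/s$ are positive. Hence $\vartheta_k>0$ for every $k$.

(a) For large $T$, Lemma~\ref{lem:conv} shows that $\vartheta_{0,0}$, $\vartheta_{0,1}$ and $\vartheta_{1,2}$ are positive. The initial states are independent, so $X^k_1=\vartheta_{0,0}X^k_0+\vartheta_{0,1}X^{k+1}_0+W^k_0$. Thus $\EE[X^k_1\mid\Fs^o_1]=0$ for $k\ge3$, and
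\[
\EE[X^2_1\mid\Fs^o_1]=\frac{\vartheta_{0,0}\vartheta_{0,1}\Sigma_0}{1+\vartheta_{0,1}^2\Sigma_0}\,\big(X^1_1-\vartheta_{0,0}X^1_0\big).
\]
So $U^o_1$ has a nonzero coefficient on $X^1_0$. The vector $(X^1_0,X^0_1,X^1_1)$ has nonsingular covariance, and therefore $\Ms_T>0$.

(b) Write $X^k_t$ and $X'^k_t$ for the two coordinates of the chain, and $W^k_t$ and $W'^k_t$ for those of the noise. The $\sigma$-fields $\Gs^k_t$ include both coordinates. Recursion \eqref{eq:ric} reduces to the scalar one in the first coordinate, and we keep the scalar notation for it. Then \eqref{eq:chain} reads $X'^k_{t+1}=W'^k_t$ and
\begin{equation}\label{eq:two}
X^k_{t+1}=\vartheta_{t,0}X^k_t+\vartheta_{t,1}X^{k+1}_t+\eta^k_t+W^k_t,\qquad \eta^k_t=\EE\Big[\sum_{l\ge2}\vartheta_{t,l}X^{k+l}_t\ \Big|\ \Gs^{k+1}_t\Big].
\end{equation}
The proof of Lemma~\ref{lem:conv} still gives $\nm{X_t}\lesssim1$. Let
\[
b_0X^0_t+b_0'X'^0_t+b_1X^1_t+b_1'X'^1_t
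\]
be the orthogonal projection of $\eta^0_t$ on the current observations, and let $\delta_t$ be the $L^2$ norm of the remainder. The system is Gaussian, so $\Ms_T=B^{-2}\sum_{t<T}\delta_t^2$.

Let $t\ge2$. The four variables $W^0_{t-1}$, $W'^0_{t-1}$, $W'^1_{t-2}$ and $W'^1_{t-1}$ are $\Gs^1_t$-measurable and independent of $(X^l_t)_{l\ge2}$. Hence they are uncorrelated with $\eta^0_t$, and their covariances with its projection are $O(\delta_t)$. The first two give
\[
b_0+\varrho b_0'=O(\delta_t),\qquad \varrho b_0+b_0'=O(\delta_t),
\]
so $b_0$ and $b_0'$ are $O(\delta_t)$. For the third, note that $W'^1_{t-2}$ is likewise uncorrelated with $\eta^1_{t-1}$. By \eqref{eq:two}, $\EE[X^1_tW'^1_{t-2}]=\varrho\,\vartheta_{t-1,0}$, and thus $\varrho\,\vartheta_{t-1,0}b_1=O(\delta_t)$. The recursion $1/\Theta_{t-1}=s-\Theta_t$ gives $\vartheta_{t-1,0}\ge1/s(0)$, so $b_1=O(\delta_t)$. The fourth gives $\varrho b_1+b_1'=O(\delta_t)$. All four coefficients are therefore $O(\delta_t)$, and
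\begin{equation}\label{eq:eta}
\nm{\eta_t}\lesssim\delta_t,\qquad 2\le t<T .
\end{equation}

Let $\ell(w)=\vartheta_0+\vartheta_1w$, so that $\nm\ell_\infty\le\Theta(1)\le\theta$. Define $\check X_0=X_0$ and $\check X_{t+1}=\ell\check X_t+W_t$. Then $\nm{\check X_t}\lesssim1$, and \eqref{eq:two} gives
\[
\nm{X_{t+1}-\check X_{t+1}}\le\theta\nm{X_t-\check X_t}+\nm{\eta_t}+O(\varepsilon_t).
\]
Summing, and using \eqref{eq:eta} and the boundedness of $\nm{\eta_0}$ and $\nm{\eta_1}$, we find
\begin{equation}\label{eq:sum}
\sum_{t<T}\nm{X_t-\check X_t}\lesssim1+\sum_{t<T}\delta_t .
\end{equation}
Each $\check X^k_t$ is a combination of independent noises with nonnegative coefficients, so all covariances of $\check X_t$ are nonnegative. For $t\ge2$, the noise $W^2_{t-2}$ alone contributes $\vartheta_0\vartheta_1$ to $\EE[\check X^2_t\check X^1_t]$. Since $X^1_t$ is $\Gs^1_t$-measurable,
\[
\EE[\eta^0_tX^1_t]=\sum_{l\ge2}\vartheta_{t,l}\,\EE[X^l_tX^1_t]\ge\vartheta_0\vartheta_1\vartheta_2-O\big(\varepsilon_t+\nm{X_t-\check X_t}\big).
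\]
The left side is $O(\delta_t)$ by \eqref{eq:eta}. Summing over $2\le t<T$ and using \eqref{eq:sum} gives $T\lesssim1+\sum_{t<T}\delta_t$. By the Cauchy--Schwarz inequality, $\sum_{t<T}\delta_t^2\gtrsim T$ for all large $T$.
\end{proof}

\end{document}
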